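# Kept by Normalization

Claude

*Autonomous unpublished manuscript*

### On the Distinguishing-Power of Graph Convolutional Networks

**Abstract.** Rosenbluth (2026) proved that a ReLU message-passing network with logarithmic aggregations, such as sum or max, takes only polynomially many values on the graphs with $n$ vertices. We show that the standard Graph Convolutional Network (GCN) lies at the opposite extreme. In exact arithmetic, every non-degenerate GCN with rational weights and at least three layers takes
$$2^{\,n^2/2-\Theta(n^2/\log^3 n)}$$
values. One neuron per layer, with unit weights, suffices, and no fixed GCN improves the order of the second term. Two layers give $2^{\Theta(n^2)}$ values but miss the constant $1/2$. One layer gives $2^{n^2/(\log n)^{\delta+o(1)}}$ values, where $\delta=0.086\ldots$ is the constant of the Erdős multiplication table problem. From three layers on, a non-degenerate GCN also induces $2^{\Theta(n^2)}$ classes of vertices.

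## 1 Introduction

The GCN (Kipf & Welling, 2017) is among the most widely used Message-Passing Graph Neural Networks (MP-GNNs). Write $\Gamma(v)$ for the set consisting of a vertex $v$ and its neighbors, and put $d_v:=|\Gamma(v)|$. A GCN layer computes
$$v^{(t)}:=\mathrm{mlp}_t\Big(\sum_{y\in\Gamma(v)}\frac{y^{(t-1)}}{\sqrt{d_vd_y}}\Big).$$

GCNs are usually ranked below sum-aggregation networks, which can match Color Refinement (CR) when the model may depend on the graph size (Xu et al., 2019; Morris et al., 2019). We study the *uniform* setting, where one model is fixed and the size $n$ grows.

Rosenbluth (2026) measures a fixed model by the number of values it takes on graphs of size $n$. For rational ReLU networks he proves that this number is polynomial whenever the aggregations are *logarithmic*, a bit-complexity condition satisfied by sum and max. For mean aggregation he outlines an exponential upper bound. These results leave open whether a comparable limit holds for all the standard ReLU architectures. The GCN is the natural test. Its square roots put it outside his theorem, yet it is exactly computable, and its propagation matrix is similar to that of the mean over $\Gamma(v)$.

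Geerts et al. (2021) bound GCNs by CR and give graphs on which they fall short of it. They do not count the classes that remain.

Chen et al. (2021) use a walk expansion to count the classes that degree-normalized operators induce on rooted graphs of bounded degree, as a function of depth. They also distinguish almost all graphs, but with a normalization exponent that depends on $n$.

Khalife & Basu (2023) and Bravo et al. (2024) obtain uniform lower bounds from analytic activations. The first covers two CR iterations, and the second uses generic real weights. Kojelis & Lutz (2026) match any fixed number of iterations with rational weights, assuming Schanuel's conjecture. We share with this line of work the idea of decoding a sum by linear independence over $\mathbb Q$. Its results do not cover ReLU networks, and in a GCN the only irrationalities available are square roots of degrees.

The simplest one-layer GCN computes a self-loop version of the index of Randić (1975). Collisions of degree-based indices have been studied on chemical trees (Rada et al., 2022). We know of no earlier determination of the growth of the number of values of this index, or of a fixed GCN.

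#### New Results

Let $N_{\rm gdp}(n)$ and $N_{\rm dp}(n)$ be the numbers of values that a model $N$ assigns to graphs of size $n$ and to their vertices. We prove the following for every GCN $N$ that is non-degenerate (Definition 2.1).

1. We determine the growth of $N_{\rm gdp}$ at every depth (Theorem 3.7). Here $c>0$ depends on $N$.

   | Depth | $\log_2 N_{\rm gdp}(n)$ |
   |---|---|
   | $1$ | $n^2/(\log n)^{\delta+o(1)}$ |
   | $2$ | between $cn^2$ and $(\frac12-c)n^2$ |
   | $\ge3$ | $\frac12n^2-\Theta(n^2/\log^3n)$ |

   Thus neither the polynomial nor the exponential bound extends to GCNs, even with a single neuron. At depth three, the trivial bound given by the number of graphs has the correct leading term in the exponent.

2. At depth at least three, $N_{\rm dp}(n)=2^{\Theta(n^2)}$ (Theorem 3.8).

The term $n^2/\log^3n$ comes from a trade-off. A GCN retains $O(nW\log n)$ bits about a graph with $W$ distinct degrees, whereas requiring $W$ distinct degrees costs about $W^3/n$ bits of entropy. Our main construction meets both estimates at $W\approx n/\log n$.

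## 2 Preliminaries

We write $\log$ for $\log_2$. Unless called absolute, constants may depend on the network. Throughout, $n$ is sufficiently large. For a prime $p$, let $\nu_p$ be the $p$-adic valuation, and let $\mathbb Z_{(p)}$ be the ring of rationals whose denominator is prime to $p$.

#### Graphs and Walks

Let $\mathcal G_{\mathcal B}(n)$ be the set of simple graphs on $[n]$ with vertex features in $\{0,1\}$. We call $d_v=|\Gamma(v)|$ the *degree* of $v$, so the degree counts $v$ itself. Define $A_{vy}:=(d_vd_y)^{-1/2}$ for $y\in\Gamma(v)$, and $A_{vy}:=0$ otherwise.

A *walk* of length $\ell$ is a sequence $v_0,\ldots,v_\ell$ with $v_i\in\Gamma(v_{i-1})$. For $\ell\ge1$, its contribution to $(A^\ell)_{v_0v_\ell}$ is
$$\frac1{\sqrt{d_{v_0}d_{v_\ell}}}\prod_{0<i<\ell}\frac1{d_{v_i}}.\tag{1}$$
We call the rational product in (1) the *inner weight* of the walk.

#### Graph Convolutional Network

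All Multilayer Perceptrons (MLPs) have ReLU activations and rational weights and biases. A GCN of depth $m$ is a tuple $N=(\mathrm{mlp}_1,\ldots,\mathrm{mlp}_m,\mathrm{mlp}_R)$ with matching dimensions. Starting from the features $v^{(0)}$, it computes
$$v^{(t)}:=\mathrm{mlp}_t\Big(\sum_yA_{vy}\,y^{(t-1)}\Big),\qquad N(G,v):=v^{(m)},\qquad N(G):=\mathrm{mlp}_R\Big(\frac1n\sum_vv^{(m)}\Big).$$
Following Rosenbluth (2026), its *distinguishing-power* is measured by
$$N_{\rm gdp}(n):=|\{N(G):G\in\mathcal G_{\mathcal B}(n)\}|,\qquad N_{\rm dp}(n):=|\{N(G,v):G\in\mathcal G_{\mathcal B}(n),\,v\in[n]\}|.$$

A lower bound needs some assumption, since a network may be constant.

**Definition 2.1.** Let $f_N:=\mathrm{mlp}_R\circ\mathrm{mlp}_m\circ\cdots\circ\mathrm{mlp}_1$. We call $N$ *non-degenerate* if no ReLU receives the input $0$ during the evaluation of $f_N(1)$, and $f_N'(1)\ne0$.

One example is the *plain* GCN, in which every MLP is the identity on $\mathbb R$. Any GCN with positive weights and nonnegative biases is another.

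#### Number Theory

Besides the prime number theorem and Mertens' estimate for $\sum1/p$, we use two published results. Put
$$\delta:=1-\frac{1+\ln\ln2}{\ln2},\qquad M(n):=\frac{n^2}{(\log n)^\delta(\log\log n)^{3/2}}.$$

**Fact 2.2** (Besicovitch, 1940). The square roots of the squarefree positive integers are linearly independent over $\mathbb Q$.

**Fact 2.3** (Ford, 2008, Corollaries 2 and 3 and Theorem 3). There are $\Theta(M(n))$ distinct products $ab$ with $a,b\in[n]$. For fixed $0<\eta<1$, there are $\Theta(M(s))$ squarefree integers in $((1-\eta)s^2,s^2]$ with a divisor in $(s,(1+\eta)s]$.

Every number that a GCN computes is a finite rational combination of square roots. Fact 2.2 decides whether it is zero, and otherwise approximation decides its sign. So the values we count are finitely representable and computable.

## 3 Kept by Normalization

We first bound the information in a GCN's output in terms of the number of distinct degrees. We then show how to read single entries of a matrix polynomial from that output, and construct graphs that these entries determine.

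#### Information Complexity

The *type* of a vertex consists of its feature and the on/off pattern of all ReLUs evaluated at it. The number of possible types is a constant $K$. On the vertices of one type, each layer's MLP is a fixed affine map.

Let $\sigma=(\sigma_0,\ldots,\sigma_\ell)$ be a sequence of types, with $1\le\ell\le m$. Let $C_{\sigma,a,b}$ be the total inner weight of the walks that have these types, start at degree $a$, and end at degree $b$. Expanding the affine maps gives
$$\sum_vv^{(m)}=\sum_vg(\mathrm{type}(v))+\sum_{\sigma,a,b}g(\sigma)\frac{C_{\sigma,a,b}}{\sqrt{ab}},\tag{2}$$
where the vectors $g(\cdot)$ depend only on $N$. Hence the types and the numbers $C_{\sigma,a,b}$ determine $N(G)$.

Adding up the bit-lengths of these numbers is too wasteful. Instead, we describe them jointly, one prime at a time.

**Lemma 3.1.** *For every GCN $N$ there is a constant $c_1>0$ such that, for $1\le W\le n$, the graphs in $\mathcal G_{\mathcal B}(n)$ with at most $W$ distinct degrees receive at most $2^{c_1nW\log n}$ values.*

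*Proof.* Fix the degree and type of every vertex, in one of at most $(Kn)^n$ ways. There are $O(W^2)$ relevant numbers $C_{\sigma,a,b}$, all in $[0,n^{m+1}]$, so their integer parts can be chosen in $n^{O(W^2)}$ ways. A rational is determined by its integer part and its classes modulo $\mathbb Z_{(p)}$ for all primes $p$. It remains to count these classes.

Fix $p$. A walk contributes zero modulo $\mathbb Z_{(p)}$ unless $p$ divides the degree of an interior vertex. Cut each remaining walk at the first interior position $t$ that maximizes $\nu_p(d_{v_t})$ among interior positions. Write $x=v_t$ and $e=\nu_p(d_x)\ge1$.

Given $t$ and $x$, the two parts are constrained independently: interior valuations must be less than $e$ before $t$, and at most $e$ after $t$. Therefore
$$C_{\sigma,a,b}\equiv\sum_t\ \sum_{x:\,p\mid d_x}\alpha_{p,\sigma,t,x,a}\,\beta_{p,\sigma,t,x,b}\pmod{\mathbb Z_{(p)}}.$$
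Here $\alpha$ sums $\prod_{0<i\le t}d_{v_i}^{-1}$ over the permitted first parts, and $\beta$ sums $\prod_{t<i<\ell}d_{v_i}^{-1}$ over the permitted second parts.

Both factors lie in $p^{-me}\mathbb Z_{(p)}$. Their product modulo $\mathbb Z_{(p)}$ is thus determined by their classes modulo $p^{me}\mathbb Z_{(p)}$, and each factor has $p^{2me}$ possible classes. For fixed $(\sigma,t,x,a)$, the number of choices for the classes of $\alpha$, over all primes together, is at most
$$\prod_{p\mid d_x}p^{2m\nu_p(d_x)}=d_x^{2m}\le n^{2m}.$$
The same holds for $\beta$. There are $O(nW)$ index tuples, which proves the bound. ∎

Graphs with many distinct degrees are rare.

**Lemma 3.2.** *For $W\ge4$, at most $2^{n^2/2+3n-\Omega(W^3/n)}$ graphs in $\mathcal G_{\mathcal B}(n)$ have more than $W$ distinct degrees.*

*Proof.* Put $r=\lfloor W/4\rfloor$ and $\mu=(n+1)/2$. At most $2r$ integers are at distance less than $r$ from $\mu$. So such a graph has $r$ vertices whose degrees are all at least $\mu+r$, or all at most $\mu-r$.

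In a uniformly random graph, the degree sum of a fixed $r$-set has mean $r\mu$. It depends on at most $rn$ independent edges, each contributing at most $2$. By Hoeffding's inequality, it deviates by at least $r^2$ with probability at most $2e^{-r^3/(2n)}$. Sum over the at most $2^n$ sets and the $2^n$ feature maps. ∎

#### Reading Single Entries

Call a graph *$\varepsilon$-balanced* if all its features are $1$ and every row sum of $A$ is within $\varepsilon$ of $1$. On such graphs a non-degenerate GCN acts linearly. The proof is in the appendix.

**Lemma 3.3.** *Let $N$ be non-degenerate of depth $m$. There are $\varepsilon>0$ and rational polynomials $P,\tilde P$ of degree exactly $m$ such that, on all $\varepsilon$-balanced graphs, a fixed coordinate of $N(G)$ equals $\frac1n\mathbf 1^{\top}P(A)\mathbf 1$, and a fixed coordinate of $N(G,v)$ equals $(\tilde P(A)\mathbf 1)_v$.*

From now on, *balanced* refers to this $\varepsilon$.

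**Lemma 3.4.** *Let $G,G'$ be balanced graphs on $[n]$, with matrices $A,A'$ and with the same degree at each vertex. Let $j$ be a vertex such that no other vertex has a degree with the same squarefree part as $d_j$.*

1. *Let $z\ne j$ have a prime degree that divides the degree of no other vertex. If $N(G)=N(G')$, then $P(A)_{zj}=P(A')_{zj}$.*
2. *If $N(G,v)=N(G',v)$, then $\tilde P(A)_{vj}=\tilde P(A')_{vj}$.*

*Proof.* By (1), entry $(x,y)$ of a rational polynomial in $A$ or $A'$ is a rational multiple of $\sqrt{d_xd_y}$. In the first case, $d_xd_y$ has the same squarefree part as $d_zd_j$ only for $\{x,y\}=\{z,j\}$. In the second, $d_vd_y$ has the same squarefree part as $d_vd_j$ only for $y=j$. Apply Lemma 3.3, Fact 2.2, and the symmetry of the matrices. ∎

We prescribe degrees with the following device. To attach a *ballast of order $s$* to a vertex set $Z$, add two disjoint cliques of $s$ new vertices each. Then join every $z\in Z$ to as many new vertices as it needs to reach its prescribed degree. This is possible whenever each $z$ needs between $0$ and $2s$ edges, as it will in all our uses. The new vertices have degrees in $[s,s+|Z|]$.

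#### Main Result

The next lemma supplies the graphs to be distinguished. Property (c) says that the neighborhoods of a small set $J$ give enough linear measurements to recover a row of the adjacency matrix. It is a modular version of the random coin-weighing argument of Erdős & Rényi (1963). The proof is in the appendix.

**Lemma 3.5.** *There are absolute constants $\eta_0,c_0>0$ for which the following holds. Fix $m\ge2$, let $n$ be large, and let $w$ be even with $30n/\log n\le w\le\eta_0n$. Put $D=\lfloor n^{0.9}\rfloor$, and take sets $J\subset U$ with $|J|=w$ and $|U|=n-2mD$. There are squarefree integers $(d_x)_{x\in U}$, primes $(q_x)_{x\in U}$, and a family $\mathcal H$ of graphs on $U$ such that:*

- **(a)** *We have $n/2<d_x\le n/2+11w\le n$, $\;q_x\mid d_x$, and $\sqrt n<q_x\le D$. Each set $U_q:=\{x:q_x=q\}$ has size $O(\sqrt n)$. For $j\in J$, no $x\ne j$ has $d_x=d_j$.*
- **(b)** *The number of neighbors of $x$ is the same in every $H\in\mathcal H$, and is within $n^{0.6}$ of $d_x-n^{0.7}$.*
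- **(c)** *Let $H\in\mathcal H$, let $q$ be one of the primes $q_x$, and let $\xi\in\mathbb F_q^U$ satisfy $d_y\xi_y\in\{0,\pm1\}$ for all $y$. If $\sum_{y\in\Gamma_H(j)}\xi_y=0$ for all $j\in J$, then $\xi=0$.*
- **(d)** *$\log|\mathcal H|\ge n^2/2-c_0w^3/n$.*

Note that $q_x$ is the only prime factor of $d_x$ above $\sqrt n$. We now add $O(n^{0.9})$ vertices that let the network read $H$.

**Lemma 3.6.** *Let $N$ be non-degenerate of depth $m\ge2$. There is $\eta_1\in(0,\eta_0]$ such that, if $w\le\eta_1n$ in Lemma 3.5, the graphs $H\in\mathcal H$ extend to graphs $G_H\in\mathcal G_{\mathcal B}(n)$ with the following property. If $N(G_H)=N(G_{H'})$, then:*

1. *$H$ and $H'$ have the same edges incident with $J$.*
2. *If $m\ge3$, then $H=H'$.*

*Proof.* **Construction.** Put $k=\lceil n^{0.6}\rceil$. Sort $U$ by $q_x$ and deal its vertices cyclically into blocks $X_1,\ldots,X_k$. Each block has at most $n^{0.4}+1$ vertices. Since $|U_q|<k$, the primes $q_x$ within a block are distinct. Extend $H$ as follows.

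- For each $i\in[k]$, add a path $z_{i,1},\ldots,z_{i,m-1}$ and join $z_{i,1}$ to all of $X_i$.
- Assign the $k(m-1)$ smallest primes above $D$ to the path vertices, one each. These primes are $(1+o(1))D$. For each $l\in[m-1]$, attach a separate ballast of order $D-k$ to $\{z_{i,l}:i\in[k]\}$, making these primes the degrees.
- Add a clique of $\lfloor D/2\rfloor$ vertices, called the *pool*. By (b), each $x\in U$ needs between $0$ and $2n^{0.7}$ further edges to reach degree $d_x$. Supply them from the pool, running through its vertices cyclically. Each pool vertex receives $O(n^{0.8})$ such edges.

We have added fewer than $2mD$ vertices. Pad to size $n$ with isolated vertices, and set all features to $1$. By (b), we can use the same added edges for every $H$, and all degrees are independent of $H$.

**Balance.** Divide the non-isolated vertices into groups: $U$, the pool, and for each $l$ the vertices $z_{i,l}$ together with their ballast. Within a group, degrees agree up to a factor $1+O(\eta_1)+o(1)$. All these degrees exceed $D/3$, and each vertex has $O(n^{0.8})=o(D)$ neighbors outside its group. Every row sum is therefore $1+O(\eta_1)+o(1)$. So $G_H$ is balanced if $\eta_1$ is small.

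**Readable entries.** Ballast and pool degrees are at most $D$, and degrees in $U$ have no prime factor above $D$. Hence the degree of a path vertex divides no other degree. For $j\in J$, the degree $d_j$ is squarefree, exceeds $n/2$, and occurs once, so no other degree has that squarefree part.

Suppose $N(G_H)=N(G_{H'})$. By Lemma 3.4,
$$P(A)_{zj}=P(A')_{zj}\qquad\text{for every path vertex }z\text{ and every }j\in J.\tag{3}$$
Let $\Delta$ be the difference of the $0/1$ adjacency matrices of $H$ and $H'$, and call $xy$ *changed* if $\Delta_{xy}\ne0$. Walks that use no changed edge contribute equally to both sides of (3). Because the ballasts are separate, a walk from $z_{i,l}$ needs at least $l$ steps to reach $U$. If it takes exactly $l$, it follows its own path into $X_i$.

**Edges incident with $J$.** Take $z=z_{i,m-1}$. A walk of length at most $m$ from $z$ to $j$ that uses a changed edge must be $z_{i,m-1},\ldots,z_{i,1},x,j$ with $x\in X_i$. Since $P$ has degree $m$, cancelling a common nonzero factor in (3) leaves
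$$\sum_{x\in X_i}\frac{\Delta_{xj}}{d_x}=0.$$
The prime $q_x$ divides exactly one of these denominators, so $\Delta_{xj}=0$ for each $x$. This holds for all $i$ and $j$, proving the first claim.

**The remaining edges.** Let $m\ge3$ and take $z=z_{i,m-2}$. By the first claim, the last step of a walk to $j$ is not a changed edge. A walk of length at most $m$ that uses a changed edge must therefore be $z_{i,m-2},\ldots,z_{i,1},x,y,j$, with $x\in X_i$, with $xy$ changed, and with $y\in\Gamma_H(j)=\Gamma_{H'}(j)$. Now (3) gives
$$\sum_{y\in\Gamma_H(j)}\zeta_y=0\quad\text{for all }j\in J,\qquad\text{where }\ \zeta_y:=\frac1{d_y}\sum_{x\in X_i}\frac{\Delta_{xy}}{d_x}.\tag{4}$$

Suppose that some $x\in X_i$ has a nonzero row in $\Delta$, and put $q=q_x$. As $q$ divides no other degree in $X_i$,
$$d_xd_y\zeta_y\in\Delta_{xy}+q\,\mathbb Z_{(q)}\qquad\text{for every }y\in U.$$
Also, $\nu_q(d_y)$ equals $1$ on $U_q$ and $0$ elsewhere. There are two cases.

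- If $\Delta_{xy}=0$ for all $y\in U_q$, then $d_x\zeta\in\mathbb Z_{(q)}^U$. Its reduction $\xi$ modulo $q$ satisfies $d_y\xi_y=\Delta_{xy}$ for all $y$. In particular, $\xi\ne0$.
- Otherwise, let $\xi$ be the reduction of $qd_x\zeta\in\mathbb Z_{(q)}^U$. Then $d_y\xi_y=0$ for all $y$, while $\xi_y\ne0$ at every $y\in U_q$ with $\Delta_{xy}\ne0$.

In both cases (4) contradicts Lemma 3.5(c). Hence $\Delta=0$. ∎

**Theorem 3.7.** *Let $N$ be a non-degenerate GCN of depth $m$.*

1. *If $m=1$, then $\Omega(M(n))\le\log N_{\rm gdp}(n)\le O(M(n)\log\log n)$.*
2. *If $m=2$, then $cn^2\le\log N_{\rm gdp}(n)\le(\frac12-c)n^2$ for some $c>0$ and all large $n$.*
3. *If $m\ge3$, then $\log N_{\rm gdp}(n)=\frac12n^2-\Theta(n^2/\log^3n)$.*

*The upper bounds hold for every GCN. The lower bounds hold already on graphs whose features are all $1$.*

*Proof.* **Depth at least three.** Let $w$ be the least even integer that is at least $30n/\log n$. By Lemmas 3.5 and 3.6,
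$$\log N_{\rm gdp}(n)\ge\log|\mathcal H|\ge n^2/2-O(n^2/\log^3n).$$
For the upper bound, apply Lemmas 3.1 and 3.2 with $W=n/(4c_1\log n)$ to get
$$N_{\rm gdp}(n)\le2^{n^2/4}+2^{n^2/2-\Omega(n^2/\log^3n)}.$$

**Depth two.** Let $w=2\lfloor\eta n/2\rfloor$ for a constant $\eta\in(0,\eta_1]$. By Lemma 3.6, at most $2^{(n-w)^2/2}$ graphs $G_H$ share a value. Thus
$$\log N_{\rm gdp}(n)\ge nw-w^2/2-c_0w^3/n,$$
which is $\Omega(n^2)$ if $\eta$ is small.

For the upper bound, only walks of length at most two occur in (2). So the output is determined by the types, the degrees, and, for each $x$, the number of vertices of each type and degree in $\Gamma(x)$. If there are at most $W=\lfloor\beta n\rfloor$ distinct degrees, these data have at most
$$(Kn)^n\binom{n+KW}{KW}^{n}\le2^{n^2/4}$$
possibilities, for a small constant $\beta>0$. By Lemma 3.2, there are at most $2^{n^2/2-\Omega(n^2)}$ other graphs.

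**Depth one.** By (2), the output is determined by the types and the sums $\sum_{ab=h}C_{\sigma,a,b}$, one for each $\sigma$ and each product $h$. By Fact 2.3, these are $R=\Theta(M(n))$ nonnegative integers, and their total is at most $n^2$. Hence
$$N_{\rm gdp}(n)\le K^n\binom{n^2+R}{R}=2^{O(M(n)\log\log n)}.$$

For the lower bound, let $s=\lfloor n/3\rfloor$ and fix a small $\eta>0$. Let $\mathcal A$ be the set of squarefree integers in the second part of Fact 2.3. For each $h\in\mathcal A$, choose a factorization $h=ab$ with
$$(1-2\eta)s<b<s<a\le(1+\eta)s.$$
Create a vertex $x_a$ for every integer $a\in((1-2\eta)s,(1+\eta)s]$, and associate with $h$ the edge $x_ax_b$. Every $S\subseteq\mathcal A$ now defines a graph. At least $2^{|\mathcal A|}/n^n=2^{\Omega(M(n))}$ of these graphs have the same degree at each vertex, and we keep only those.

Attach the same ballast of order $s$ to each of them, giving $x_a$ degree $a$. Pad with isolated vertices and set all features to $1$. All non-isolated vertices have degree $(1+O(\eta))s$, so the graphs are balanced. For two retained sets $S\ne S'$, Fact 2.2 gives
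$$\mathbf 1^{\top}(A-A')\mathbf 1=2\sum_{h\in S\triangle S'}\pm\frac1{\sqrt h}\ne0.$$
By Lemma 3.3, $N$ distinguishes the two graphs. ∎

A single vertex sees only one row of $\tilde P(A)$. This still suffices for a quadratic exponent.

**Theorem 3.8.** *Every non-degenerate GCN $N$ of depth $m\ge3$ satisfies $N_{\rm dp}(n)=2^{\Theta(n^2)}$.*

*Proof.* The upper bound follows by counting inputs. For the lower bound, fix a small $\eta>0$ and put $s=\lfloor n/(4m)\rfloor$, $r=\lfloor\eta s\rfloor$, and $\kappa=\lfloor\frac12\ln n\rfloor$. Let $Q$ be the set of primes in $(s,s+r]$. Form $m+1$ levels
$$\{v_0\},\ldots,\{v_{m-3}\},\ T,\ X,\ Y.$$
The set $T$ is the disjoint union of sets $T_i$ of size $2^i$, for $0\le i<\kappa$, so $|T|<\sqrt n$. The set $X=\{x_{q,i}:q\in Q,\ 0\le i<\kappa\}$ has size $(\frac12+o(1))r$. Finally, $|Y|=r$.

Join $v_0,\ldots,v_{m-3}$ into a path, and join $v_{m-3}$ to all of $T$. Join every vertex of $T_i$ to $x_{q,i}$ for all $q$. Between $X$ and $Y$, allow any member of a family of at least $2^{|X||Y|}/n^n=2^{\Omega(n^2)}$ bipartite graphs that have the same degree at each vertex.

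Attach a separate ballast of order $s$ to each level, identically for all members. Prescribe degree $s$ on the path and on $T$, and degree $q$ at $x_{q,i}$. On $Y$, prescribe distinct squarefree degrees in $(s+2r,s+4r]$. These exist because squarefree integers have density $6/\pi^2>1/2$. We have used $2(m+1)s+O(r)\le n$ vertices. Pad with isolated vertices and set all features to $1$.

All non-isolated degrees lie in $[s,s+4r]$, so the graphs are balanced. Only vertices of $Y$ have degree above $s+2r$, so Lemma 3.4 applies with $j=y$ for every $y\in Y$.

A walk of length at most $m$ from $v_0$ to $y$ advances one level at every step. By (1) and Lemma 3.4, the value at $v_0$ therefore determines, for every $y$, the number
$$\sum_{q\in Q}\frac{b_{q,y}}q,\qquad\text{where }\ b_{q,y}:=\sum_{i:\ x_{q,i}\in\Gamma(y)}2^i.$$
Since $0\le b_{q,y}<q$, this number determines every $b_{q,y}$. Their binary digits give all edges between $X$ and $Y$. ∎

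#### Comparison to Logarithmic Aggregations and Color Refinement

Let $\mathrm{CR}_{\rm gdp}(n)$ and $\mathrm{CR}^{(2)}_{\rm gdp}(n)$ count the classes that CR and its first two iterations induce on $\mathcal G_{\mathcal B}(n)$. For logarithmic aggregations, Rosenbluth (2026) shows that $N_{\rm gdp}/\mathrm{CR}^{(2)}_{\rm gdp}$ tends to zero. For GCNs the limit depends on the depth.

**Corollary 3.9.** *Let $N$ be a non-degenerate GCN of depth $m$.*

1. *The ratio $N_{\rm gdp}(n)/\mathrm{CR}^{(2)}_{\rm gdp}(n)$ is $2^{-\Theta(n^2)}$ for $m=1$, and $2^{\Theta(n^2)}$ for $m\ge3$.*
2. *For $m\ge3$, the ratio $N_{\rm gdp}(n)/\mathrm{CR}_{\rm gdp}(n)$ is $2^{-\Theta(n^2/\log^3n)}$.*
3. *Let $m\ge3$, and let $N'$ be a rational ReLU MP-GNN whose aggregations, including the readout, are logarithmic. There is a set of $2^{n^2/2-O(n^2/\log^3n)}$ graphs of size $n$ on which $N$ is injective and $N'$ is constant.*

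*Proof.* The data counted in the depth-two upper bound determine the result of two CR iterations. That result in turn determines the output of the plain two-layer GCN, which on all-one features is
$$\frac1n\sum_x\frac1{d_x}\Big(\sum_{y\in\Gamma(x)}\frac1{\sqrt{d_y}}\Big)^2.$$
So $\mathrm{CR}^{(2)}_{\rm gdp}$ satisfies both bounds of Theorem 3.7(2), and the first claim follows.

CR distinguishes almost every graph from all graphs not isomorphic to it (Babai et al., 1980). Hence $\log\mathrm{CR}_{\rm gdp}(n)=n^2/2+O(n\log n)$, which gives the second claim.

For the third, choose one graph for each value of $N$. By Rosenbluth's theorem, $N'$ splits this set into polynomially many classes. Take the largest. ∎

## 4 Concluding Remarks

Measured by the number of classes that one fixed model induces, the usual ranking of sum aggregation above the GCN is reversed. A sum-aggregation ReLU network retains $O(\log n)$ bits about its input graph. Three plain GCN layers retain $(\frac12-o(1))n^2$ bits, and further width or depth does not change the order of what is lost.

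These statements count classes and do not assert that one partition refines another. For example, a GCN gives the same value to all regular graphs with all-one features. They also concern exact values and provide no margin. The outputs on our graphs lie in a bounded set, so separating $2^{\Omega(n^2)}$ of them requires $\Omega(n^2)$ bits of precision.

We leave three questions.

1. Do the lower bounds survive when the output is rounded to polynomially many bits? This asks for separation estimates for sums of square roots.
2. What is the exact order of $\log N_{\rm gdp}(n)$ at depth one? Our bounds differ by a factor of $\log\log n$.
3. For $m\ge3$, does $\big(n^2/2-\log N_{\rm gdp}(n)\big)\log^3n/n^2$ converge, and how does its limit depend on $N$?

## A Kept by Normalization

**Proof of Lemma 3.3.** Put $h_0=1$ and $h_t=\mathrm{mlp}_t(h_{t-1})$. No ReLU input vanishes in this computation. Hence $\mathrm{mlp}_t$ agrees near $h_{t-1}$ with a rational affine map $x\mapsto B_tx+b_t$. Likewise, $\mathrm{mlp}_R$ agrees near $h_m$ with a rational affine map whose linear part we call $B_R$.

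On an $\varepsilon$-balanced graph, induction on $t$ shows that all inputs to $\mathrm{mlp}_t$ are within $O(\varepsilon)$ of $h_{t-1}$, and that the readout input is within $O(\varepsilon)$ of $h_m$. The constants are independent of the graph, because $A$ is nonnegative and its row sums are within $\varepsilon$ of $1$. For small $\varepsilon$, only these affine maps are used.

The matrices $V_t$, whose rows are the vertex values, thus satisfy
$$V_0=\mathbf 1,\qquad V_t=AV_{t-1}B_t^{\top}+\mathbf 1b_t^{\top}.$$
So each column of $V_m$ is a rational polynomial in $A$, of degree at most $m$, applied to $\mathbf 1$. The vector of coefficients of $A^m$ is $B_m\cdots B_1$. After the readout it is $B_RB_m\cdots B_1=f_N'(1)\ne0$. Both vectors therefore have a nonzero coordinate. ∎

**Proof of Lemma 3.5.** All implied constants in this proof are absolute once $n$ is large in terms of $m$.

*Choosing the degrees.* Call an integer *good* if it is squarefree and has a prime factor in $(\sqrt n,D]$. Consider $L\ge n^{0.95}$ consecutive integers in $[n]$. Each has at most one such prime factor. By Mertens' estimate, the number that have one is at least
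$$L\sum_{\sqrt n<q\le D}\frac1q-D=(\ln1.8-o(1))L>0.58L.$$
At most $L\sum_pp^{-2}+\sqrt n<0.46L$ of the integers are not squarefree. So at least $L/10$ are good.

Take $L=\lceil n^{0.95}\rceil$ and $\eta_0\le1/22$. For $x\in U\setminus J$, choose $d_x$ among the good numbers in the first $L$ integers above $n/2$, using each $O(n^{0.05})$ times. For $j\in J$, choose distinct good numbers among the next $10w$ integers. Let $q_x$ be the large prime factor of $d_x$. Then
$$|U_q|\le(L/\sqrt n+1)\cdot O(n^{0.05})+\sqrt n=O(\sqrt n),$$
which proves (a).

*The random graph.* Write $u=|U|$ and define
$$e_x:=d_x-n^{0.7}-\frac{u-1}2,\qquad\bar e:=\frac{\sum_xe_x}{2u-2},\qquad\theta_x:=\frac{e_x-\bar e}{u-2}.$$
We have $e_x=O(w)$ on $J$ and $e_x=O(n^{0.95})$ elsewhere. Since $w\ge n/\log n$, it follows that $\bar e=O(w^2/n)$. Hence $\theta_x=O(w/n)$ on $J$ and $\theta_x=O(w^2/n^2)$ elsewhere. Consequently,
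$$\sum_{\{x,y\}}(\theta_x+\theta_y)^2\le2u\sum_x\theta_x^2=O(w^3/n).\tag{5}$$

Form $H$ by including each edge $xy$ independently with probability $p_{xy}=\frac12+\theta_x+\theta_y$. For small $\eta_0$, all these probabilities lie in $[\frac13,\frac23]$. As $\sum_x\theta_x=\bar e$, the expected number of neighbors of $x$ is
$$\frac{u-1}2+(u-2)\theta_x+\bar e=d_x-n^{0.7}.$$
By Hoeffding's inequality, with probability $1-o(1)$ all neighbor counts are within $n^{0.6}$ of their expectations.

*One linear equation.* We use the standard Fourier method for anti-concentration (cf. Halász, 1977). Let $S\ne\emptyset$, let $(\beta_y)_{y\in S}$ be independent Bernoulli variables with parameters in $[\frac13,\frac23]$, and let $\xi_y\in\mathbb F_q\setminus\{0\}$ for $y\in S$. Conditioning on all variables but one shows that $\sum_y\xi_y\beta_y$ takes any given value with probability at most $2/3$.

For a second bound, let $\|\cdot\|$ be the distance to the nearest integer. For $p\in[\frac13,\frac23]$,
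$$|1-p+pe^{2\pi i\phi}|^2=1-4p(1-p)\sin^2(\pi\phi)\le e^{-2\|\phi\|^2}.$$
Fourier inversion, followed by the AM–GM inequality, gives for every $a\in\mathbb F_q$
$$\Pr\Big[\sum_{y\in S}\xi_y\beta_y=a\Big]\le\frac1q\sum_{t\in\mathbb F_q}\prod_{y\in S}e^{-\|t\xi_y/q\|^2}\le\frac1q\sum_{t\in\mathbb F_q}e^{-|S|\,\|t/q\|^2}\le\frac1q+\sqrt{\frac\pi{|S|}}.\tag{6}$$

*Property (c).* Fix $q$ and a nonzero $\xi$ with $d_y\xi_y\in\{0,\pm1\}$ for all $y$. Split $J$ into two equal halves. For one of them, say $J_1$, the set $S=\operatorname{supp}(\xi)\setminus J_1$ contains at least half of the support. Condition on all edges except those between $S$ and $J_1$. The $w/2$ equations indexed by $J_1$ then involve disjoint sets of random edges, so they are independent.

- At most $n^{2\sqrt n}$ vectors have support of size at most $\sqrt n$. Each nonzero one satisfies all the equations with probability at most $(2/3)^{w/2}$.
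- At most $3^nq^{|U_q|}\le4^n$ permitted vectors have larger support. By (6), each equation holds with conditional probability at most $n^{-1/5}$. All of them hold with probability at most $n^{-w/10}\le2^{-3n}$.

Summing over at most $n$ primes, the condition in (c) fails with probability at most
$$n\big(n^{2\sqrt n}(2/3)^{w/2}+2^{-n}\big)=o(1).$$

*Counting.* Let $\mathcal E$ be the set of graphs that satisfy the condition in (c) and the neighbor-count estimate. Then $\Pr[\mathcal E]\ge1/2$. By Cauchy–Schwarz and (5),
$$\frac14\le|\mathcal E|\sum_H\Pr[H]^2=|\mathcal E|\prod_{\{x,y\}}\frac{1+4(\theta_x+\theta_y)^2}{2}\le|\mathcal E|\;2^{-\binom u2+O(w^3/n)}.$$
Let $\mathcal H$ be a largest subfamily of $\mathcal E$ whose members have the same neighbor count at each vertex. It satisfies (b) and (c), and $|\mathcal H|\ge|\mathcal E|/n^n$. Finally, $\binom u2\ge n^2/2-3mn^{1.9}$, and both $mn^{1.9}$ and $n\log n$ are $o(w^3/n)$. This proves (d). ∎
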